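# DROP THE SYMMETRY, KEEP THE SAMPLER: CONTRASTIVE ESTIMATION WITH BLACK-BOX NEGATIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local contrastive estimation trains an energy to pick out a data point from $J$ negatives generated from it. Its guarantees require a negative sampler that is symmetric or has a known density. We show that neither is needed when the energy is used for sampling and is not required to be a log-density. Consider the Markov chain that draws a pool of negatives and moves to a member chosen by its energy. If the negative sampler is irreducible and avoids null sets of the data law $p$, the uncorrected loss has an essentially unique population minimizer, and its chain converges exactly to $p$. Both conditions are necessary. With the usual softmax, however, convergence can be exponentially slower than the negatives allow. We therefore introduce Harmonic Contrastive Estimation (HCE), a convex energy-only loss, and prove a Peskun-type theorem for it that requires no reversibility. Let $\Phi_\star$ be the best conductance among all $p$-preserving rules for selecting from the same pools. Under the same two conditions, $n$ lazy steps of the population HCE chain from $\mu$ have total variation error at most $\Phi_\star^{-1}\sqrt{(J+1)\chi^2(\mu\|p)/n}$. The dependence on $J$ and $\Phi_\star$ is sharp. For starts with bounded density ratio, a similar bound holds for near-minimizers of a regularized risk, without either condition on the sampler.

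## 1 INTRODUCTION

Noise Contrastive Estimation (NCE) fits an energy-based model by classification and never computes its normalizing constant (Gutmann & Hyvärinen, 2010). Local variants obtain hard negatives by perturbing the data point (Smith & Eisner, 2005; Ceylan & Gutmann, 2018; Schröder et al., 2023). The choice of perturbation largely determines what can be learned.

That choice is tightly constrained. Anonymous (2026) showed that a symmetric Gaussian generation graph conceals which member of the pool is the data point. An energy-only softmax is then Fisher-consistent, and selecting from the pool with this softmax is a reversible Markov step. Non-Gaussian and asymmetric constructions were left open. They include many of the negatives one would like to use, such as augmentations, edits by a language model, and steps of an imperfect generator. These have no symmetry, and often no computable density.

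Metropolis–Hastings (MH) corrections meet a related obstacle. Even when the Hastings ratio is learned (Neklyudov et al., 2019), a move can be accepted only to the extent that the sampler proposes its reverse. The classical optimality of MH likewise holds only among reversible rules (Peskun, 1973; Tierney, 1998).

In this paper, we show that one scalar energy can replace both the symmetry and the Hastings ratio. Theorem 2 gives necessary and sufficient conditions for the uncorrected loss to learn an exact sampler. Exactness says nothing about speed, and the softmax can be exponentially slow (Proposition 4). Our main result, Theorem 5, shows that a harmonic link removes this failure. If some data-preserving strategy can use the negatives to decorrelate in $T$ steps, then the population HCE chain mixes from a warm start in $O(JT^2)$ steps. The competing strategy may be non-reversible, have memory, and know all the densities. Theorem 7 extends the guarantee to approximate minimizers, and Proposition 8 shows in what sense it cannot be improved.

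## 2 Preliminaries and background

Let $p$ be the data law on a standard Borel space $\mathcal X$, and assume that it is not a point mass. We write $\mathrm{TV}(\mu,p)=\sup_S|\mu(S)-p(S)|$ and $\chi^2(\mu\|p)=\int(d\mu/dp)^2dp-1$. The lazy version of a Markov kernel $K$ is $\bar K=(I+K)/2$.

**Local NCE** Draw $X_0\sim p$ and negatives $(X_1,\dots,X_J)\sim Q(\cdot\mid X_0)$. Set $m=J+1$. Unless stated otherwise, $\mathbb E$ refers to this pool. An energy is a measurable function $U:\mathcal X\to\mathbb R$. Lower-case letters denote values on the pool, so $u_k=U(X_k)$. The energy-only softmax loss is

$$\ell_{\rm soft}(u)=u_0+\log\sum_{k=0}^J e^{-u_k}.\tag{1}$$

If $Q$ comes from a symmetric generation graph and $p$ has a positive density, the expected loss is minimized by $-\log p$ (Anonymous, 2026). For asymmetric $Q$, that work adds the proposal log-densities to the logits.

**Contrastive divergence** For symmetric pools, the gradient of Eq. (1) is a contrastive divergence update (Hinton, 2002) for the chain that selects $X_k$ with probability proportional to $e^{-u_k}$ (Olmin et al., 2024; Anonymous, 2026). Without symmetry, this chain generally does not preserve $e^{-U}$. We keep the chain and study the law that it does preserve.

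## 3 General framework for black-box negatives

### 3.1 Samplers, selection rules and links

**Negative sampler.** $Q$ is any Markov kernel from $\mathcal X$ to $\mathcal X^J$. It is accessed only by simulation. We write $\bar Q(x,\cdot)$ for the law of a uniformly chosen negative given $X_0=x$.

**Selection rule.** A selection rule $b$ is a measurable map from pools to probability vectors $(b_0,\dots,b_J)$. Its kernel $K_b$ draws a pool from the current state and moves to $X_k$ with probability $b_k$. The rule is *exact* if $pK_b=p$. A rule may depend on $p$ and $Q$ in any way.

**Link.** A link is a continuous, strictly decreasing bijection $g:(s_0,\infty)\to(0,\infty)$, where $s_0\ge-\infty$. Let $G'=g$, and let $\lambda(u)$ be the unique solution of $\sum_kg(u_k-\lambda)=1$. The link defines selection probabilities and a loss:

$$a_k(u)=g(u_k-\lambda(u)),\qquad \ell(u)=u_0-\lambda(u)-\sum_{k=0}^JG(u_k-\lambda(u)).\tag{2}$$

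The choice $g(s)=e^{-s}$ gives Eq. (1) up to a constant. We write $K_U$ for the kernel of the rule $a(u)$.

The loss is convex, with gradient $e_0-a(u)$ (Lemma 11). Hence, for bounded $V$,

$$\frac{d}{ds}\,\mathbb E[\ell(u+sv)-\ell(u)]\Big|_{s=0}=\int V\,d(p-pK_U).\tag{3}$$

We call $U$ a *population minimizer* if $\mathbb E[\ell(u+v)-\ell(u)]\ge0$ for every bounded $V$. This definition needs no integrability of $U$. By convexity and Eq. (3), $U$ is a population minimizer exactly when $pK_U=p$. The question is whether a finite energy with this property exists.

### 3.2 Exactness without symmetry

**Definition 1** (Connected sampler). The pair $(p,Q)$ is *connected* if (i) $p\bar Q\ll p$, and (ii) $p\ll\sum_{i\ge0}\bar Q^i(x,\cdot)$ for $p$-almost every $x$.

On $\mathbb R^d$, this holds whenever $p$ and every $\bar Q(x,\cdot)$ have positive densities. On a finite set with $p>0$, it says that the directed proposal graph is strongly connected.

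**Theorem 2** (The uncorrected loss learns an exact sampler). *For any link, the following are equivalent.*

1. *The pair $(p,Q)$ is connected.*
2. *Some energy $U$ satisfies $pK_U=p$ and $\mathrm{TV}(K_U^n(x,\cdot),p)\to0$ for $p$-almost every $x$.*

*When they hold, a population minimizer $U^\star$ exists, is unique up to an additive constant and $p$-null sets, and has property 2. For the softmax, $U^\star$ also minimizes $\mathbb E\,\ell_{\rm soft}(u)$ over all energies.*

The proof is in Appendix A. For the softmax, a symmetric generation graph and a positive data density, uniqueness gives $U^\star=-\log p$ up to a constant. In general $U^\star$ also absorbs the bias of the sampler, and its chain need not be reversible.

## 4 FLOW AS A NEGATIVE-SAMPLING PRINCIPLE

For connected samplers, every link is exact. We therefore compare links by how well they use the negatives.

### 4.1 The best use of a sampler

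**Definition 3** (Flow and optimal conductance). The flow of a rule $b$ out of a set $S$ is $F_b(S)=\int_SK_b(x,S^c)\,p(dx)$. We set

$$\Phi(b)=\inf_{0<p(S)<1}\frac{F_b(S)}{p(S)p(S^c)},\qquad \Phi_\star=\sup_{b\text{ exact}}\Phi(b).$$

We write $F_U$ for the flow of $K_U$. Exact rules satisfy $F_b(S)=F_b(S^c)$.

**Strategies with memory** The benchmark $\Phi_\star$ also covers processes that are not Markov. Suppose that $Z_0,Z_1,\dots$ all have law $p$, and that $Z_{i+1}$ is chosen in any manner from a fresh pool drawn at $Z_i$. Say that the process *decorrelates in $T$ steps* if

$$\Pr(Z_0\in S,\ Z_T\notin S)\ge\tfrac12p(S)p(S^c)\quad\text{for all }S.$$

At each step, the conditional law of the chosen index given the pool is an exact rule. The average of the first $T$ such rules is exact too. A union bound over the steps gives $\Phi_\star\ge1/(2T)$.

**Flow is the training signal** Let $U$ be a population minimizer for $p$. Change the weight of a mode $S$ by setting $p'=(1+s(1_S-p(S)))\,p$, with $0<s<1$. By Eq. (3), the population gradient at $U$ becomes

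$$p'-p'K_U=s\,(p|_S-p|_SK_U).$$

Since $p|_SK_U\le p$, this measure is nonnegative on $S$ and nonpositive elsewhere. Thus $\mathrm{TV}(p',p'K_U)=sF_U(S)$. A loss is insensitive to the weight of a mode precisely when its flow out of that mode is small.

### 4.2 The softmax can waste good negatives

**Proposition 4.** *For every even $N\ge4$, there is a connected pair on $N$ states, with $p$ uniform, $J=1$ and $\Phi_\star\ge1/(3N)$, with the following property. From some state, the lazy chain of the softmax minimizer has total variation error at least $1/2$ for all $n\le2^{N/2-1}$.*

The example is in Appendix C. A one-way path builds up a large energy difference, and the softmax then almost closes a second route between its endpoints. This suggests a link with a heavier tail.

## 5 HCE: Harmonic Contrastive Estimation

### 5.1 The harmonic link

HCE uses $g(s)=1/(ms)$ on $(0,\infty)$. Eq. (2) becomes

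$$a_k(u)=\frac1{m(u_k-\lambda)},\qquad \ell(u)=u_0-\lambda-\frac1m\sum_{k=0}^J\log(u_k-\lambda).\tag{4}$$

For $J=1$, a move that raises the energy by $\Delta$ is accepted with probability $1/(1+\Delta+\sqrt{1+\Delta^2})$. Algorithm 1 uses $J+1$ energy evaluations, as the softmax does, and one scalar root search.

> **Algorithm 1:** HCE loss and sampling step
>
> **Input:** state $x$, sampler $Q$, energy $U$, penalty $\eta\ge0$
>
> Set $X_0\leftarrow x$, draw $X_{1:J}\sim Q(\cdot\mid x)$, and set $u_k\leftarrow U(X_k)$.
>
> Solve $\sum_k1/(u_k-\lambda)=m$ for $\lambda\in[\min u-1,\ \min u-1/m]$.
>
> **Training:** return $\ell(u)+\frac{\eta}{2m}\sum_ku_k^2$.
>
> **Sampling:** stay at $x$ with probability $1/2$. Otherwise move to $X_k$ with probability $a_k(u)$.

### 5.2 Comparison with every exact rule

**Theorem 5** (Peskun-type comparison without reversibility). *Let $(p,Q)$ be connected, let $U^\star$ be the HCE population minimizer, and put $a^\star=a(u^\star)$.*

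1. *For every exact rule $b$ and every measurable $c:\mathcal X^2\to[0,\infty)$,*
$$\Big(\mathbb E\sum_kb_k\,c(X_0,X_k)\Big)^2\le(J+1)\,\mathbb E\sum_ka^\star_k\,c(X_0,X_k)^2.\tag{5}$$
*In particular, $F_{U^\star}(S)\ge2F_b(S)^2/(J+1)$ for every set $S$.*

2. *If $\Phi_\star>0$, then for every $\mu$ with $\chi^2(\mu\|p)<\infty$ and every $n\ge1$,*
$$\mathrm{TV}(\mu\bar K_{U^\star}^n,p)\le\frac1{\Phi_\star}\sqrt{\frac{(J+1)\,\chi^2(\mu\|p)}{n}}.\tag{6}$$

The proof is in Appendix B. In part 1, the competitor may be chosen separately for each set, while $U^\star$ stays fixed. By Section 4.1, HCE is at most quadratically less sensitive to the weight of any mode than any other link, up to the factor $J+1$.

Eq. (5) compares a first moment of the competitor with a second moment of the learned chain. It therefore takes the place of the Cauchy–Schwarz step in Cheeger's inequality, and the square is paid only once. On the example of Proposition 4, Eq. (6) gives error at most $1/4$ from every state after $288N^3$ steps.

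With one negative, a comparison with reversible rules costs no square. Write $\mathcal E_K(h)=\iint(h(y)-h(x))^2K(x,dy)\,p(dx)$.

**Proposition 6.** *Let $J=1$, let $(p,Q)$ be connected, and use any link. If $K_b$ is $p$-reversible, then $\mathcal E_{K_{U^\star}}(h)\ge\frac14\mathcal E_{K_b}(h)$ for all $h\in L^2(p)$. In particular, the learned chain retains at least a quarter of the Poincaré gap of MH with the same proposal.*

### 5.3 Approximate minimizers

Let $\nu$ be the average of the laws of $X_0,\dots,X_J$, and let $\|\cdot\|$ be the norm of $L^2(\nu)$. The expected training loss of Algorithm 1 is

$$\mathcal L_\eta(U)=\mathbb E\,\ell(u)+\frac\eta2\|U\|^2,\qquad U\in L^2(\nu).$$

Penalties on squared energies are already common in practice (Du & Mordatch, 2019). Here the penalty also removes the need for connectedness.

**Theorem 7** (From excess risk to sampling error). *Let $(p,Q)$ be any pair with $\Phi_\star>0$, and let $0<\eta\le1$. For the harmonic link, suppose that*

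$$\mathcal L_\eta(U)\le\inf\mathcal L_\eta+\frac{\eta}{8m}.$$

*Then for every initial law $\mu\le Mp$ and every $n\ge1$,*

$$\mathrm{TV}(\mu\bar K_U^n,p)\le\frac1{\Phi_\star}\sqrt{\frac{3mM}{n}}+\frac{Mn\sqrt\eta}{2}.$$

To reach error $\zeta\in(0,1)$, take $n=\lceil12mM/(\Phi_\star\zeta)^2\rceil$ and $\eta=(\zeta/(Mn))^2$. The number of steps and the inverse of the tolerated excess risk are both polynomial in $J$, $M$, $1/\zeta$ and $1/\Phi_\star$.

### 5.4 Sharpness

**Proposition 8.** *The following examples exist, and all of them are connected.*

1. *For every $J$, there are pairs with arbitrarily small $\Phi_\star>0$ and starts with $\chi^2(\mu\|p)=1$ such that, for every link, $\mathrm{TV}(\mu\bar K_{U^\star}^n,p)\ge1/4$ whenever $n\le(J+1)/(8\Phi_\star^2)$.*
2. *For every $N\ge J$, there is a pair with sets $S_1,\dots,S_N$, each of which has flow $F=J/(4N)$ under some exact rule. Yet every exact rule gives one of them flow at most $4F^2/J$.*
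3. *For $J=1$, there are pairs with $\Phi_\star\ge1/4$ and starts with arbitrarily large $\chi^2(\mu\|p)$ such that, for every link, $\mathrm{TV}(\mu\bar K_{U^\star}^n,p)\ge1/4$ whenever $n\le\sqrt{\chi^2(\mu\|p)/2}$.*

Thus no link improves the order $J/\Phi_\star^2$. No exact rule of any kind improves the simultaneous flow bound by more than a factor of four. Some polynomial dependence on the start is unavoidable, although we do not determine its best exponent. The proofs are in Appendix C.

## 6 Examples

We apply the theory to two asymmetric samplers. The proofs are in Appendix D.

### 6.1 The direct star

Anonymous (2026) uses the direct star, $X_j\overset{\rm iid}{\sim}\mathcal N(X_0,tI_d)$, to illustrate a pool that reveals its origin. For sampling, the difficulty lies in the proposal correction.

**Proposition 9.** *Let $p$ have a positive density on $\mathbb R^d$, and use the direct star.*

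1. *For every $t>0$, selection by the exact Bayes posterior of the origin leaves $X_0\sim p$ with probability at most $\frac J2\big(\frac4{J+3}\big)^{d/2}$.*
2. *If $-\log p$ is $\alpha$-strongly convex and $\beta$-smooth and $t=1/(\beta d)$, then $\Phi_\star\ge c\alpha/(\beta d)$ for a universal $c>0$. Eq. (6) applies with this bound.*

For $J=19$ and $d=63$, as in that paper's BSDS300 experiment, the first bound is below $10^{-22}$. Under the assumptions of part 2, HCE uses direct-star negatives with no correction and mixes from a warm start in polynomially many steps.

### 6.2 Correcting a sequential generator

Let $Z_0=z_0,Z_1,\dots,Z_T$ be a Markov chain with kernels $P_i$ whose last state has the law of interest. Examples are the prefixes of a data sequence and the time reversal of a noising process. In both cases, each $Z_i$ can be sampled from a data point. Suppose that we can simulate kernels $q_i$ with $P_i(z,\cdot)\le Cq_i(z,\cdot)$.

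Let $p$ be the law of $(I,Z_I)$, where $I$ is uniform on $\{0,\dots,T\}$. From $(i,z)$ with $i<T$, the single negative is $(i+1,z')$ with $z'\sim q_i(z,\cdot)$. From level $T$, it is $(0,z_0)$.

**Proposition 10.** *For $T\ge2$, every reversible rule has zero flow, whereas $\Phi_\star\ge1/(C(2T+1))$. Theorem 7 applies from the fixed state $(0,z_0)$ with $M=T+1$.*

Keeping the outputs at level $T$ then gives approximate data samples at a cost polynomial in $C$, $T$ and the inverse accuracy. Rejection of whole trajectories can cost $C^T$. If $q_i$ appends a uniform bit, then $C=2$ works for every distribution on $\{0,1\}^T$, however multimodal. The sampling guarantee still requires an energy that meets the risk condition of Theorem 7.

## 7 Related work

**NCE with local sampling.** Conditional NCE, Energy Discrepancy and generation graphs obtain consistency from symmetry or from a known proposal density (Ceylan & Gutmann, 2018; Schröder et al., 2023; Anonymous, 2026). Our starting point is the connection between such losses and selection chains (Olmin et al., 2024; Anonymous, 2026). Koehler et al. (2023) and Qin & Risteski (2023) relate the statistical efficiency of score matching to the mixing of a given diffusion. We compare a learned chain with the best chain that the negatives permit.

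**Choice models and steady-state inversion.** For the softmax on a finite space, existence and uniqueness in Theorem 2 follow from the classical theory of Luce models under strong connectivity (Ford, 1957; Hunter, 2004). Fitting scores to make a prescribed law stationary is due to Kumar et al. (2015). Maystre & Grossglauser (2017) identified that problem with a likelihood equation, as in Eq. (3), and Qu et al. (2023) connected it to matrix balancing. Theorem 2 treats arbitrary state spaces, random pools and general links. To our knowledge, the mixing comparison and the failure of the softmax are new even on finite spaces.

**Learned and optimal corrections.** Implicit MH learns a pairwise density ratio (Neklyudov et al., 2019). Its experiments use a difference of scalar scores, while its guarantee relies on the pairwise ratio and a minorization condition. Contrastive adjustment learns a kernel that satisfies detailed balance (Bergenstråhle et al., 2023). Pozza & Zanella (2024) extend Peskun's ordering to reversible multiproposal rules. Quadratic gains from non-reversibility are classical (Chen et al., 1999; Diaconis et al., 2000), and Proposition 8(1) adapts the standard example.

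**Logarithmic barriers.** Eq. (2) is a Fenchel–Young loss up to a constant, when its generating entropy is finite at the vertices of the simplex (Blondel et al., 2020). The harmonic probabilities are a form of inverse gap weighting from contextual bandits (Abe & Long, 1999; Foster & Rakhlin, 2020). The key inequality, Eq. (10), is proportional fairness (Kelly, 1997) over exact rules. We also use the lazy-chain argument of Mihail (1989).

## 8 Conclusion

An energy-only contrastive loss turns every connected negative sampler into an exact sampler for the data. With the harmonic link, the learned chain mixes from a warm start in $O(J/\Phi_\star^2)$ steps. Negatives can therefore be designed for the flow they permit, without regard to their symmetry or density.

The results have three limitations. The learned energy is generally not a negative log-density, so it does not directly give likelihoods. Our guarantees assume small population risk, and we do not bound the size of a network that attains it. Finally, we report no experiments.

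## A Proof of exactness without symmetry

Write $\varepsilon(U)=\mathrm{TV}(pK_U,p)$. We construct energies with $\varepsilon(U)\to0$ and show that they converge after centering.

### A.1 Links and regularized minimizers

**Lemma 11.** *Every link has the following properties.*

1. *The loss is convex, with $\nabla\ell=e_0-a$. The map $a$ is positive and continuous. Both $\ell$ and $a$ are invariant under common shifts of the energies.*
2. *A candidate of least energy has probability at least $1/m$. Moreover, $a_k(u)\le\omega(u_k-\min u)$, where $\omega(s)=g(g^{-1}(1)+s)$ decreases to zero.*
3. *The continuous function $\Psi(u,v)=\sum_k(a_k(v)-a_k(u))\arctan(u_k-v_k)$ is nonnegative. It vanishes only when $u-v$ is a constant vector.*

*Proof.* The function $u_0-\lambda-\sum_kG(u_k-\lambda)$ is jointly convex and differentiable in $(u,\lambda)$. Its minimum over $\lambda$ is attained at the interior point $\lambda(u)$. The minimum value is therefore convex and differentiable, with the stated gradient. The gradient of a differentiable convex function is continuous. Shifting all energies shifts $\lambda$ equally.

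Since $g$ decreases, a least-energy candidate has the largest probability. This probability is at most one, so $\min u-\lambda\ge g^{-1}(1)$. Part 2 follows.

For part 3, put $c=\lambda(u)-\lambda(v)$. The difference $a_k(v)-a_k(u)$ has the sign of $u_k-v_k-c$. These differences sum to zero, so

$$\Psi(u,v)=\sum_k(a_k(v)-a_k(u))\big(\arctan(u_k-v_k)-\arctan c\big).$$

Each term is nonnegative and vanishes only if $u_k-v_k=c$. □

Because $\arctan$ has oscillation $\pi$, any two energies satisfy

$$\mathbb E\,\Psi(u,v)=\int\arctan(U-V)\,d(pK_V-pK_U)\le\pi\big(\varepsilon(U)+\varepsilon(V)\big).\tag{7}$$

**Lemma 12.** *For any $(p,Q)$, any link and $\eta>0$, the risk $\mathcal L_\eta$ has a unique minimizer $U_\eta\in L^2(\nu)$. Moreover, $\varepsilon(U_\eta)\to0$ as $\eta\to0$.*

*Proof.* The loss is convex and Lipschitz. Thus $\mathcal L_\eta$ is continuous and $\eta$-strongly convex on $L^2(\nu)$, and has a unique minimizer. With $u$ denoting its values on the pool, the first-order condition is

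$$\mathbb E[v_0-\langle a(u),v\rangle]+\eta\langle U_\eta,V\rangle_{L^2(\nu)}=0\qquad\text{for all }V\in L^2(\nu).\tag{8}$$

Testing with $|V|\le1$ gives $2\varepsilon(U_\eta)\le z$, where $z=\eta\|U_\eta\|$. Now test with $V=U_\eta$. For any $R>0$,

$$\eta\|U_\eta\|^2\le\mathbb E\sum_ka_k(u_k-\min u)\le R+2m\,\omega(R)\,\mathbb E\|u\|_\infty.$$

Since $\mathbb E\|u\|_\infty\le\sqrt m\,\|U_\eta\|$, we get $z^2\le\eta R+2m^{3/2}\omega(R)z$. Let $\eta\to0$ and then $R\to\infty$. □

### A.2 Consequences of connectedness

In this subsection, $(p,Q)$ is connected. We repeatedly use a standard fact about probability measures $\mu\ll\mu'$: if $\mu'(A_n)\to0$, then $\mu(A_n)\to0$. In particular, it applies to the law of each $X_k$ and $p$.

**Lemma 13.** *If $(D_n(X_0)-D_n(X_k))_+\to0$ in probability for every $k$, then $D_n(x)-D_n(x')\to0$ in $(p\otimes p)$-probability.*

*Proof.* Let $(Y_i)$ be the $\bar Q$-chain started from $p$. By condition (i) and induction, the law of $Y_i$ is absolutely continuous with respect to $p$. Hence the law of $(Y_i,Y_{i+1})$ is absolutely continuous with respect to that of $(Y_0,Y_1)$.

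It follows that $(D_n(Y_i)-D_n(Y_{i+1}))_+\to0$ in probability for each $i$. Summing along the path gives the same for $(D_n(Y_0)-D_n(Y_i))_+$. Thus $(D_n(x)-D_n(x'))_+\to0$ in probability under

$$\rho=\sum_{i\ge0}2^{-i-1}\,\mathrm{Law}(Y_0,Y_i).$$

By condition (ii) and Fubini's theorem, $p\otimes p\ll\rho$. Exchanging $x$ and $x'$ under $p\otimes p$ handles the negative part. □

**Lemma 14.** *If each $U_n$ has $p$-median zero and $\varepsilon(U_n)\to0$, then $\sup_np(|U_n|>R)\to0$ as $R\to\infty$.*

*Proof.* Suppose not. Then there is $s\in(0,1/2]$ such that, for each integer $R\ge1$, some $U=U_{n(R)}$ has $p(|U|>R^2+1)\ge2s$. Since each energy is finite, $n(R)\to\infty$.

If $p(U>R^2+1)\ge s$, divide $(0,R^2]$ into $R$ intervals of length $R$. Otherwise, divide $(-R^2-1,-1]$ in this way. One interval $(c-R,c]$ has a preimage $B$ with $p(B)\le1/R$. Put $S=\{U>c\}$. In either case, the median condition gives $s\le p(S)\le1-s$.

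As $R\to\infty$, the pool meets $B$ with probability $o(1)$. If it misses $B$ and $X_0\notin S$, every candidate in $S$ has energy at least $R$ above the minimum. Therefore

$$F_U(S^c)\le m\,\omega(R)+o(1)\to0.$$

Since $|F_U(S)-F_U(S^c)|=|p(S)-pK_U(S)|\le\varepsilon(U)$, also $F_U(S)\to0$.

If some candidate lies outside $S$, then so does every least-energy candidate. Hence

$$\Pr(X_0\in S,\ X_k\notin S\text{ for some }k)\le mF_U(S)\to0.$$

Lemma 13, applied to the indicators $1_S$, gives $p(S)p(S^c)\to0$. This contradicts $s\le p(S)\le1-s$. □

### A.3 Proof of Theorem 2

In Parts 1–4, assume that $(p,Q)$ is connected.

**Part 1: Existence.** Let $U_n$ be the minimizer of $\mathcal L_{1/n}$, shifted to have median zero. Write $u^{(n)}$ for its values on the pool. By Lemmas 12 and 14 and absolute continuity, these random vectors are tight.

Fix $R,\zeta>0$. On the compact set

$$\Big\{(u,v):\ \|u\|_\infty,\|v\|_\infty\le R,\ \ \max_k|(u_k-v_k)-(u_0-v_0)|\ge\zeta\Big\},$$

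the function $\Psi$ is bounded away from zero. Tightness, Eq. (7) and Markov's inequality therefore show that the increments of $U_n-U_l$ within the pool tend to zero in probability as $n,l\to\infty$.

By Lemma 13, $U_n(x)-U_n(x')$ is Cauchy in $(p\otimes p)$-probability. A subsequence converges almost everywhere to a finite limit. By Fubini's theorem, we can fix $x'$ so that $U_n-U_n(x')$ converges $p$-almost everywhere along this subsequence. Call the limit $U^\star$, and set it to zero elsewhere. Every $X_k$ avoids $p$-null sets, so

$$a(u^{(n)})\to a(u^\star)\quad\text{almost surely along the subsequence.}\tag{9}$$

Dominated convergence gives $pK_{U^\star}=p$.

**Part 2: Uniqueness.** If $U$ and $V$ are population minimizers, Eq. (7) gives $\Psi(u,v)=0$ almost surely. Thus $U-V$ is almost surely constant within the pool. Lemma 13, applied to the constant sequence $U-V$, shows that it is constant $p$-almost everywhere.

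**Part 3: Convergence.** For any energy $U$, all selection probabilities are positive. So $K_U(x,\cdot)$ and $\delta_x+\bar Q(x,\cdot)$ have the same null sets. The same is then true of $\sum_{i\ge0}K_U^i(x,\cdot)$ and $\sum_{i\ge0}\bar Q^i(x,\cdot)$.

Let $N$ be a null set outside which condition (ii) holds. The set $\{x:\bar Q^i(x,N)=0\text{ for all }i\ge0\}$ is absorbing, and it has full measure by condition (i). On this set, $K_{U^\star}$ is $p$-irreducible. It is aperiodic because every holding probability is positive.

An irreducible aperiodic chain with a stationary probability, on a countably generated space, converges in total variation from almost every state (Roberts & Rosenthal, 2004, Theorem 4). This proves property 2.

**Part 4: The softmax risk.** The loss $\ell_{\rm soft}$ is nonnegative and shift-invariant. Fatou's lemma and the optimality of the regularized minimizers give $\mathbb E\,\ell_{\rm soft}(u^\star)\le\mathbb E\,\ell_{\rm soft}(v)$ for all bounded $V$.

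Now let $V$ have finite risk. Its truncations to $[-R,R]$ have loss at most $\log m+v_0-\min v\le\log m+\ell_{\rm soft}(v)$. Dominated convergence extends the inequality to $V$.

**Part 5: Necessity.** Suppose that $U$ has property 2. The null-set identities in Part 3 do not use connectedness. They give $p\bar Q\ll pK_U=p$. Convergence from $x$ gives $p\ll\sum_iK_U^i(x,\cdot)$, and hence condition (ii). □

## B Comparison and mixing

### B.1 The comparison inequality

For the harmonic link and $U\in L^2(\nu)$, define $\kappa(U)=\mathbb E[u_0-\lambda(u)]$. The function $\lambda$ is nondecreasing in each coordinate and commutes with common shifts. It is therefore 1-Lipschitz for $\|\cdot\|_\infty$, and $\kappa(U)$ is finite.

**Lemma 15.** *For any $(p,Q)$, any $U\in L^2(\nu)$ and any exact rule $b$,*

$$\mathbb E\sum_k\frac{b_k}{a_k(u)}=m\,\kappa(U).$$

*Moreover, $0\le\kappa(U_\eta)=1-\eta\|U_\eta\|^2$.*

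*Proof.* By Eq. (4), $\sum_kb_k/a_k=m(\langle b,u\rangle-\lambda)$. Exactness gives $\mathbb E\langle b,u\rangle=\int U\,d(pK_b)=\mathbb Eu_0$. This proves the identity and the nonnegativity.

Also $\langle a,u\rangle-\lambda=1$, so $\kappa(U)=1+\mathbb E[u_0-\langle a,u\rangle]$. Apply Eq. (8) with $V=U_\eta$. □

**Proof of Theorem 5(1).** Lemma 15, Eq. (9) and Fatou's lemma give

$$\mathbb E\sum_k\frac{b_k}{a_k^\star}\le m\qquad\text{for every exact }b.\tag{10}$$

Write $c_k=c(X_0,X_k)$. By Cauchy–Schwarz and $b_k\le1$,

$$\Big(\mathbb E\sum_kb_kc_k\Big)^2\le\mathbb E\sum_k\frac{b_k}{a_k^\star}\cdot\mathbb E\sum_ka_k^\star c_k^2.\tag{11}$$

This proves Eq. (5). Taking $c(x,y)=|1_S(x)-1_S(y)|$ gives $(2F_b(S))^2\le2mF_{U^\star}(S)$. □

### B.2 Mixing

Let $h$ be a probability density with respect to $p$, and let $b$ be exact. Integration over level sets gives

$$\begin{aligned}\mathbb E\sum_kb_k|h(X_k)-h(X_0)|&=2\int_0^\infty F_b(\{h>s\})\,ds\\&\ge\Phi(b)\iint|h(x)-h(y)|\,p(dx)p(dy)\\&\ge2\Phi(b)\,\mathrm{TV}(hp,p).\end{aligned}$$

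The last step is Jensen's inequality. Suppose that an energy $U$ satisfies $\mathbb E\sum_kb_k/a_k(u)\le\kappa m$ for all exact $b$. Cauchy–Schwarz, as in Eq. (11), then yields

$$\mathcal E_{K_U}(h)\ge\frac{4\Phi_\star^2}{\kappa m}\,\mathrm{TV}(hp,p)^2.\tag{12}$$

Next, let $K$ be any $p$-stationary kernel. Its adjoint $K^*$ is a contraction of $L^2(p)$. The densities $h_i$ of $\mu\bar K^i$ satisfy $h_{i+1}=(h_i+K^*h_i)/2$. With norms in $L^2(p)$,

$$\|h_{i+1}\|^2\le\tfrac12\|h_i\|^2+\tfrac12\langle h_i,Kh_i\rangle=\|h_i\|^2-\tfrac14\mathcal E_K(h_i).$$

Since $\|h_n\|\ge1$, summation gives

$$\sum_{i<n}\mathcal E_K(h_i)\le4\chi^2(\mu\|p).\tag{13}$$

**Proof of Theorem 5(2).** Take $K=K_{U^\star}$. By Eq. (10), Eq. (12) holds with $\kappa=1$. The distances $\mathrm{TV}(h_ip,p)$ do not increase with $i$. Eq. (13) therefore gives $n\Phi_\star^2\,\mathrm{TV}(h_np,p)^2/m\le\chi^2(\mu\|p)$. □

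**Proof of Proposition 6.** A move with $u_1\le u_0$ has $a_1\ge1/2$. Reversibility of $K_b$ gives

$$\mathcal E_{K_b}(h)\le2\,\mathbb E\big[b_1(h(X_1)-h(X_0))^2\,1\{u_1^\star\le u_0^\star\}\big]\le4\,\mathcal E_{K_{U^\star}}(h).\qquad\square$$

### B.3 Proof of Theorem 7

**Part 1: The comparison constant.** Strong convexity gives $\|U-U_\eta\|\le1/(2\sqrt m)$. The expected maximum of $|U-U_\eta|$ over the pool is thus at most $1/2$. The function $u_0-\lambda(u)$ is 2-Lipschitz for $\|\cdot\|_\infty$, so $\kappa(U)\le\kappa(U_\eta)+1\le2$. By Lemma 15, Eq. (12) holds for $U$ with $\kappa=2$.

**Part 2: Approximate stationarity.** Differentiating Eq. (4) gives

$$v^\top\nabla^2\ell(u)\,v=m\Big[\sum_ka_k^2v_k^2-\frac{(\sum_ka_k^2v_k)^2}{\sum_ka_k^2}\Big]\le m\|v\|_\infty^2.$$

Let $|V|\le1$, and let $\gamma$ be the derivative of $\mathcal L_\eta$ at $U$ in direction $V$. For all real $s$,

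$$-\frac{\eta}{8m}\le\mathcal L_\eta(U+sV)-\mathcal L_\eta(U)\le s\gamma+\frac{(m+1)s^2}{2}.$$

Hence $\gamma^2\le(m+1)\eta/(4m)\le3\eta/8$. Lemma 15 gives $\|U_\eta\|\le\eta^{-1/2}$. Therefore

$$\Big|\int V\,d(p-pK_U)\Big|\le|\gamma|+\eta\|U\|\le\Big(\sqrt{3/8}+1+\frac1{2\sqrt2}\Big)\sqrt\eta\le2\sqrt\eta.$$

Thus $\varepsilon:=\varepsilon(U)\le\sqrt\eta$. We may assume $Mn\varepsilon\le2$, since otherwise the claimed bound exceeds one.

**Part 3: A repaired chain.** Put $p_1=pK_U$ and $r=d(p\wedge p_1)/dp_1$. Define a kernel $\widetilde K$ as follows. First take a $K_U$-step to $y$. Then, with probability $1-r(y)$, replace $y$ by a draw from $(p-p\wedge p_1)/\varepsilon$. If $\varepsilon=0$, make no replacement.

By construction, $p\widetilde K=p$, and a step from $p$ involves a replacement with probability $\varepsilon$. So for $0\le h\le M$,

$$\mathcal E_{\widetilde K}(h)\ge\mathcal E_{K_U}(h)-\varepsilon M^2.$$

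The densities $h_i$ of the lazy repaired chain stay in $[0,M]$, and $\chi^2(\mu\|p)\le M$. Eqs. (12) and (13) give

$$\mathrm{TV}(h_np,p)^2\le\frac{2m}{\Phi_\star^2}\Big(\frac Mn+\frac{\varepsilon M^2}4\Big)\le\frac{3mM}{n\Phi_\star^2}.$$

Couple the two lazy chains until the first replacement. Each step of the repaired chain involves one with probability at most $M\varepsilon/2$. The laws after $n$ steps therefore differ by at most $Mn\varepsilon/2$. □

## C Lower bounds

In all examples, unassigned proposal probability goes to the current state. Each proposal graph is strongly connected, so Theorem 2 applies.

**Proof of Proposition 4.** Put $H=N-2$, and use the states $0,\dots,H$ and $*$. Propose each of the moves $i\to i+1$ for $i<H$, $0\to*$ and $*\to H$ with probability $1/2$. Propose $H\to0$ with probability

$$r=\Big(\frac16+\frac s2\Big)(1+2^{-H})\in\Big[\frac16,\frac12\Big],\qquad s=\frac1{1+2^{H/2}}.$$

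Take $U(i)=i\log2$ and $U(*)=(H/2)\log2$. Under the softmax, the transition probabilities are $1/6$ along the path, $s/2$ into and out of $*$, and $1/6+s/2$ from $H$ to $0$. They balance at every state, so $U$ is the minimizer.

The lazy chain leaves $*$ with probability at most $2^{-H/2}/4$ per step. For $n\le2^{H/2}$, it is still there with probability at least $3/4$, while $p(*)\le1/4$.

Another exact rule gives transition probability $1/6$ to $H\to0$ and $1/12$ to every other edge. Every nontrivial set then has flow at least $1/(12N)$. Hence $\Phi_\star\ge1/(3N)$. □

**Proof of Proposition 8(1).** Let $p$ be uniform on $\mathbb Z_N$, with $N\ge4$ even. Let $X_1=X_0\pm1$ with equal probabilities, and let all other negatives equal $X_0$. Accepting only the step $+1$ gives $\Phi_\star\ge2/N$. An arc $A$ of $N/2$ states has flow at most $1/N$, so $\Phi_\star\le4/N$.

For every link, the constant energy is the minimizer. The displacement of its lazy chain after $n$ steps has mean zero and variance $n/(2m)$. Start uniformly on $A$, so that $\chi^2=1$. The probability of being outside $A$ at time $n$ is at most

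$$\frac2N\sqrt{\frac n{2m}}\le\Phi_\star\sqrt{\frac n{2m}}.$$

This is at most $1/4$ for the stated $n$, while $p(A^c)=1/2$. □

**Proof of Proposition 8(2).** Let $p$ be uniform on $\{0,1\}^N\times\{0,1\}$, and put $\tau=J/N$. From $(z,0)$, offer $(z\oplus e_i,1)$ for $J$ distinct uniformly chosen coordinates $i$. From $(z,1)$, all negatives equal $(z,0)$ with probability $\tau$. Set $S_i=\{z_i=1\}$.

Consider the rule that takes flip $i$ when offered, takes no other flip, and always accepts a return. Its kernel is doubly stochastic, and its flow out of $S_i$ is $F=\tau/4$.

For any exact $b$, the flow from phase $0$ to phase $1$ equals the return flow, which is at most $\tau/2$. Each forward move crosses exactly one of the sets, and no return crosses any. Hence $2\sum_iF_b(S_i)\le\tau/2$. Some set has flow at most $\tau/(4N)=4F^2/J$. □

**Proof of Proposition 8(3).** For $0<\theta\le1/2$, give four states $A,B,C,D$ the unnormalized masses $1,\theta,\theta^2,\theta^2$. We measure flows in the same units. Propose each of $A\to B$, $B\to A$, $B\to C$, $C\to A$ and $D\to C$ with probability $1/2$. Propose $A\to D$ with probability $\theta^2/2$.

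An exact rule sends flow $\theta/2$ around $A\to B\to A$ and flow $\theta^2/2$ around $A\to D\to C\to A$. Every set that omits $A$ has outflow at least a quarter of its mass. Hence $\Phi_\star\ge1/4$.

For any link, a move is accepted with probability $\varphi(u_1-u_0)$, where $\varphi$ is nonincreasing by convexity of $\ell$. For the minimizer $U$, balance at $B$ and at $C$ forces

$$\varphi(U_B-U_A)\le2\theta,\qquad\varphi(U_C-U_B)\le\theta.$$

If $U_D\ge U_B$, the inflow to $D$ is at most $\theta^3$. Otherwise, its outflow is at most $\theta^3/2$. Inflow equals outflow, so the chain leaves $D$ with probability at most $\theta$ per step.

Start at $D$. Then $\theta^{-2}-1\le\chi^2\le2\theta^{-2}$. For $n\le1/\theta$, the lazy chain is still at $D$ with probability at least $1/2$, while $p(D)\le1/4$. □

## D Derivations for the examples

**Proof of Proposition 9.** Let $r_t$ be the Gaussian kernel. The pool density with origin $k$ is $\pi_k=p(x_k)\prod_{j\ne k}r_t(x_j\mid x_k)$. The probability of selecting $k\ne0$ is

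$$\int\frac{\pi_0\pi_k}{\sum_j\pi_j}\le\frac12\int\sqrt{\pi_0\pi_k}.$$

Change variables to $x_0$ and $z_j=x_j-x_0$. By Cauchy–Schwarz, $\int\sqrt{p(x_0)p(x_0+z_k)}\,dx_0\le1$. The remaining Gaussian integral equals $(\det L)^{-d/2}$, where $L$ is the average of the Laplacians of the stars centered at $0$ and $k$, with row and column $0$ deleted.

The vertices other than $k$ form an identity block of size $J-1$. Each has entry $-1/2$ against $k$, and $L_{kk}=1+(J-1)/2$. Hence

$$\det L=1+\frac{J-1}2-\frac{J-1}4=\frac{J+3}4.$$

Summing over $k$ proves part 1.

For part 2, the pair is connected, and random-walk Metropolis applied to $X_1$ is an exact rule. For an $\alpha$-strongly convex, $\beta$-smooth potential and proposal variance $1/(\beta d)$, its spectral gap is at least $c\alpha/(\beta d)$ (Andrieu et al., 2024, Theorem 1). Testing the gap on indicators gives the same lower bound on its conductance. □

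**Proof of Proposition 10.** For $T\ge2$, no proposed change of level has a proposed reverse. Reversible rules therefore have zero flow.

Let $P$ be the kernel that follows $P_i$ at level $i<T$ and returns to $(0,z_0)$ from level $T$. It preserves $p$. From any start, it reaches $(0,z_0)$ within $T$ steps. At a time uniform on $\{T+1,\dots,2T+1\}$, its state thus has law $p$, independently of the start. A union bound shows that its flow out of any $S$ is at least $p(S)p(S^c)/(2T+1)$.

Accept a proposal at level $i<T$ with probability $C^{-1}\,dP_i/dq_i$, and at level $T$ with probability $C^{-1}$. This rule has kernel $(1-C^{-1})I+C^{-1}P$. It is exact, and its conductance is at least $1/(C(2T+1))$. Finally, $p(\{(0,z_0)\})=1/(T+1)$. □
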